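# The Exact Complexity of PAC Learning in the Description Logic $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded fitting learns $\mathcal{ALC}$ concepts from few examples by calling a SAT solver. The known evidence that no polynomial time learner can replace it is cryptographic. We show that $\mathcal{ALC}$ is efficiently PAC learnable if and only if $\mathrm{NP}=\mathrm{RP}$. The lower bound holds even if the learner may ask membership queries, may use inverse roles and number restrictions in its output, and faces only one positive and one negative example. We also settle the case where the output may share subconcepts. On examples of bounded size, such concepts express every bisimulation-invariant Boolean circuit with polynomial overhead. As a consequence, $\mathcal{ALC}$ is efficiently learnable with sharing if and only if general Boolean circuits are efficiently learnable.

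## 1 Introduction

Users of a knowledge graph can often point to members and non-members of a class more easily than they can define it. Concept learning aims to turn such examples into a class expression that also classifies unseen elements well. Valiant's probably approximately correct (PAC) framework makes this goal precise [22]. In interactive applications, the system may also construct examples of its own and ask the user to label them. Such questions are called *membership queries*.

We consider this task for the description logic $\mathcal{ALC}$ and its fragments $\mathcal L(O)$, where $O\subseteq\{\neg,\sqcap,\sqcup,\exists,\forall\}$ is the set of permitted constructors. *Bounded fitting* searches for a smallest concept that fits the examples [9]. Funk, Jung, and Voellmer developed it for $\mathcal{ALC}$ [13] and for more expressive logics [14]. It needs few examples, but it solves an NP-complete problem in every round. A PAC learner need not return a smallest concept, so it is natural to ask whether the power of a SAT solver is really required.

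For weak fragments such as $\mathcal{EL}$ it is required, because already deciding whether some concept fits is NP-hard [10, 13, 20]. For $\mathcal{EL}$, this obstacle disappears when membership queries are allowed [8]. For $\mathcal{ALC}$ the argument is unavailable, since the existence of a fitting concept can be decided in polynomial time. Here, the lower bound in [13, Theorem 2] assumes the security of RSA. It is inherited from Boolean formulas [16], and so are the known lower bounds with membership queries [2, 7].

We obtain three results. First, we show that $\mathcal{ALC}$ is efficiently PAC learnable if and only if $\mathrm{NP}=\mathrm{RP}$, with or without membership queries. The same is true for every fragment with a quantifier and at least two of $\neg,\sqcap,\sqcup$. The proof builds on the hardness of learning DNF formulas. From Alekhnovich et al. [1] we take the idea of amplifying graph coloring, and from Feldman [11] the idea of making the target independent of the hidden coloring. Those arguments rely on the flat shape of the hypothesis, whereas our hypotheses contain all Boolean formulas. Our main tool is a complexity measure which shows that every small fitting concept, whatever its shape, reveals a large independent set. It was known that smallest distinguishing formulas can be exponentially large [12] and are NP-hard to compute [13, 18]. Neither fact excludes a learner whose running time is polynomial in the size of the target.

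Second, we study concepts with shared subconcepts, as provided by acyclic concept definitions. We show that they can compute a copy, up to bisimulation, of the example on which they are evaluated. They therefore capture the bisimulation-invariant properties that have polynomial size circuits, and bounded fitting with sharing generalizes for all such properties. The closest earlier results are Otto's characterization of bisimulation-invariant polynomial time, which uses a higher-dimensional $\mu$-calculus [19], and the completeness theorem of Rosenbluth and Grohe for recurrent graph neural networks [21]. Like them, we compute canonical representations. We do so using only unary predicates and no counting.

Finally, we deduce that $\mathcal{ALC}$ is efficiently learnable with sharing exactly if Boolean circuits are efficiently learnable. Extending our first result to shared subconcepts would thus base the hardness of learning circuits on $\mathrm{NP}\ne\mathrm{RP}$, a task for which barriers are known [3].

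## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{ALC}$ [4] and follow the notation of [13]. The fragment $\mathcal L(O)$ consists of the concepts built from $\top$, $\bot$, and concept names using the constructors in $O$. We call $O$ *rich* if it contains a quantifier and at least two of $\neg,\sqcap,\sqcup$. The logic $\mathcal{ALCQ}$ adds number restrictions ${\geq}q\,r.C$ and ${\leq}q\,r.C$, and $\mathcal{ALCQI}$ also admits inverse roles $r^-$. The *size* $\|C\|$ is the number of nodes in the syntax tree of $C$. We write $[n]$ for $\{1,\dots,n\}$, and $\exists r^j.C$ and $\forall r^j.C$ for $j$ nested restrictions.

An *$\mathcal{ALC}$ circuit* is an $\mathcal{ALC}$ concept given as a directed acyclic graph, and its size is its number of nodes. The word *concept* always refers to the tree representation.

An *example* $(\mathcal I,a)$ is a finite interpretation with a distinguished element. Its size is one plus its number of facts. Elements other than $a$ that occur in no fact can be ignored, so an example of size $\ell$ has at most $2\ell$ elements. Bisimilar examples satisfy the same $\mathcal{ALC}$ concepts [4].

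Fix a finite signature $\Sigma$ and a number $N$. We encode an example with at most $N$ elements as a bit string, by numbering its elements starting with $a$, padding the domain to $N$ elements, and listing the truth values of all possible facts. A *classifier* is a Boolean circuit on these strings. It is *bisimulation-invariant* if it has the same value on encodings of bisimilar examples.

**Definition 1.** A class $\mathcal L$ of targets is *efficiently learnable by* a class $\mathcal H$ of hypotheses if there is a randomized algorithm with the following properties.

- It receives $\Sigma,k,\ell,\varepsilon,\delta$, may draw labeled random examples, and runs in time polynomial in $|\Sigma|,k,\ell,1/\varepsilon,1/\delta$.
- For every target in $\mathcal L$ over $\Sigma$ of size at most $k$, and every distribution on examples over $\Sigma$ of size at most $\ell$, it returns with probability at least $1-\delta$ a hypothesis from $\mathcal H$ of error at most $\varepsilon$.

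The *error* is the probability that hypothesis and target disagree on a random example. A learner *with membership queries* may also ask for the label of any example over $\Sigma$.

Efficient learnability of Boolean circuits is defined likewise, with bit strings as examples and circuits as targets and hypotheses. We rely on three published results.

- **(F1)** Let $\mathcal H$ be finite. With probability at least $1-\delta$, every hypothesis in $\mathcal H$ that fits $\lceil\frac1\varepsilon\ln(|\mathcal H|/\delta)\rceil$ random examples has error at most $\varepsilon$ [5].
- **(F2)** For every $\gamma>0$, it is NP-hard to approximate the chromatic number $\chi(G)$ of an $N$-vertex graph within a factor of $N^{1-\gamma}$ [23].
- **(F3)** $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$ [17].

## 3 Complexity of Learning Concepts

Our main result characterizes efficient learnability for all rich fragments, including $\mathcal{ALC}$ itself.

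**Theorem 1.** *For every rich $O$, the following are equivalent:*

1. $\mathrm{NP}=\mathrm{RP}$;
2. *$\mathcal L(O)$ is efficiently learnable by $\mathcal L(O)$;*
3. *$\mathcal L(O)$ is efficiently learnable by $\mathcal{ALCQ}$ with membership queries.*

The wording of [13, Theorem 2(1)] includes the implication from Point 2 to Point 1 for sets such as $\{\neg,\sqcap,\exists\}$. The proof given there, however, treats only negation-free sets that are not rich.

To see that Point 1 implies Point 2, note that there are $2^{O(k\log(|\Sigma|+2))}$ concepts of size at most $k$. By (F1), it suffices to find one that fits a sample of polynomial size. This is an NP search problem, so it is solvable in randomized polynomial time if $\mathrm{NP}=\mathrm{RP}$. Point 2 trivially implies Point 3. The remaining implication follows from two propositions.

**Proposition 1.** *If $\mathcal L(\{\exists,\forall,\sqcap,\sqcup\})$ is efficiently learnable by $\mathcal{ALCQI}$ with membership queries, then $\mathrm{NP}=\mathrm{RP}$. It suffices that the learner works for two role names and one concept name, and for uniform distributions on one positive and one negative example.*

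**Proposition 2.** *If $\mathcal L(\{\exists,\sqcap,\sqcup\})$ or $\mathcal L(\{\forall,\sqcap,\sqcup\})$ is efficiently learnable by $\mathcal{ALCQ}$ with membership queries, then $\mathrm{NP}=\mathrm{RP}$.*

The propositions cover the three rich sets without negation. A rich set with negation expresses all of $\mathcal{ALC}$ with linear overhead, so Proposition 1 applies to it. We prove Proposition 1 here and give the modifications for Proposition 2 in Appendix A.

Let $G$ be a simple graph with vertex set $[n]$, where $n\ge2$, and let $\Gamma(u)$ be the set of neighbors of $u$. Let $t\geq1$ and $h=\lceil\log_2n^2\rceil$. We use the signature $\{r,s,A\}$.

### 3.1 The Target Concept

For $v\in[n]$ and $U\subseteq[n]$, set $A_v=\exists s^v.A$ and $A_U=\bigsqcup_{v\in U}A_v$. Let

$$J=\bigsqcup_{u\neq v,\ v\notin\Gamma(u)}(A_u\sqcap\exists r.A_v),$$

where the empty disjunction is $\bot$. A *coloring* is a partition $\mathcal U$ of $[n]$ into independent sets. For each coloring, define $T^{\mathcal U}_0=A$ and

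$$T^{\mathcal U}_i=(\exists r.\forall r.)^h\Big(J\sqcup\bigsqcup_{U\in\mathcal U}\big(A_U\sqcap\exists r.(A_U\sqcap\exists r.T^{\mathcal U}_{i-1})\big)\Big).\tag{1}$$

We write $T_i$ when $\mathcal U$ is the partition into singletons. The coloring affects the size of these concepts but not their meaning.

**Lemma 1.** *For every coloring $\mathcal U$, we have $T^{\mathcal U}_t\equiv T_t$ and $\|T_t^{\mathcal U}\|=O(t\,n^3|\mathcal U|^t)$.*

*Proof.* By distributivity, the disjunct for $U$ in (1) is equivalent to

$$\bigsqcup_{u,v\in U}\big(A_u\sqcap\exists r.(A_v\sqcap\exists r.T^{\mathcal U}_{i-1})\big).$$

Since $U$ is independent, the disjuncts with $u\ne v$ are subsumed by $J$. Dropping them leaves exactly one disjunct for each vertex, and the equivalence follows by induction on $i$. The size bound follows from $\|T^{\mathcal U}_i\|\leq O(n^3)+|\mathcal U|\cdot\|T^{\mathcal U}_{i-1}\|$. ∎

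### 3.2 The Examples

We construct an interpretation $\mathcal I$. It contains elements $p_1,\dots,p_n$ with $s$-edges from $p_{v+1}$ to $p_v$, and $p_1$ satisfies $A$. To give another element the *label* $v$, we make $p_v$ its only $s$-successor. That element then satisfies $A_u$ exactly if $u=v$.

The remaining elements form a sequence of *layers*, and every $r$-edge leads from a layer to the preceding one. Most elements come in *pairs* $x=\{x^0,x^1\}$. A set *splits* a pair if it contains exactly one of its two elements, and a concept splits a pair if its extension does.

The first layer is a single pair $o_0$, and $A^{\mathcal I}=\{p_1,o_0^1\}$. It is followed by $t$ blocks, where the last layer of block $i$ is a single pair $o_i$. Let $Z=[n]\times[n]$. Fix a rooted tree with $O(n^2)$ nodes and leaf set $Z$, in which all leaves have depth $h$ and each inner node has one or two children. Block $i$ consists of the following layers. We omit the index $i$ on their elements.

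- The *copy layer* has a pair $c_{v,j}$ for each $(v,j)\in Z$. The element $c_{v,j}^b$ has label $v$, and its only $r$-successor is $o_{i-1}^b$.
- The *test layer* has a pair $d_{u,m}$ for each $(u,m)\in Z$. The element $d^b_{u,m}$ has label $u$. Its $r$-successors are $c^b_{u,m}$ and both elements of every pair $c_{v,j}$ with $v\in\Gamma(u)$ and $j\le m$.
- Each height $1,\dots,h$ of the tree contributes two layers. The first has an element $e_g^\beta$ for every node $g$ of that height and every map $\beta$ from the children of $g$ to $\{0,1\}$. Its $r$-successors are the elements $d_{g'}^{\beta(g')}$ for the children $g'$ of $g$. The second has a pair $d_g$ for every such $g$. The $r$-successors of $d_g^1$ are the $e_g^\beta$ where $\beta$ has an even number of zeros, and those of $d_g^0$ are the other $e_g^\beta$.

We set $o_i=d_g$ for the root $g$. The test layer and the later layers of a block are its *upper layers*. The last item is the parity gadget of Cai, Fürer, and Immerman [6], used as a conjunction in the manner of Grohe [15]. Altogether, $\mathcal I$ has $O(tn^4)$ facts.

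**Lemma 2.** *For $0\le i\le t$, the element $o_i^b$ satisfies $T_i$ if and only if $b=1$.*

*Proof.* This is clear for $i=0$, so consider block $i\ge1$. The element $d^b_{u,m}$ does not satisfy $J$, and its only $r$-successor with label $u$ is $c^b_{u,m}$. By induction, it satisfies the disjunction in (1) exactly if $b=1$.

Now let $g$ be an inner node, and suppose that a concept $D$ holds at $d^1_{g'}$ and fails at $d^0_{g'}$ for all children $g'$ of $g$. Then $\forall r.D$ holds at $e_g^\beta$ exactly if $\beta$ has no zeros. Hence $\exists r.\forall r.D$ holds at $d_g^1$ and fails at $d_g^0$. Applying this $h$ times proves the lemma. ∎

### 3.3 Small Fittings Reveal Independent Sets

Let $X$ be a subset of a copy layer and $m\in[n]$. Let $V_m(X)$ be the set of vertices $v$ such that $X$ splits $c_{v,m}$, and define

$$V_m^*(X)=\{u\in V_m(X)\mid\Gamma(u)\cap V_m(X)=\emptyset\}.$$

This is an independent set of $G$. These sets limit what a single restriction can achieve.

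**Lemma 3.** *Let $X$ be a subset of the copy layer of a block, and let $Y$ be the set of elements in the test layer of that block with at least $q$ $r$-successors in $X$. Then $Y$ splits at most $n+\sum_{m}|V_m^*(X)|$ pairs. If $X$ splits no pair, then neither does $Y$.*

*Proof.* Let $f_u(m)$ be the number of elements $c^b_{v,j}\in X$ with $v\in\Gamma(u)$, $j\le m$, and $b\in\{0,1\}$. The function $f_u$ is nondecreasing. The number of $r$-successors of $d_{u,m}^b$ in $X$ is $f_u(m)+1$ if $c_{u,m}^b\in X$, and $f_u(m)$ otherwise.

Suppose that $Y$ splits $d_{u,m}$. Then $u\in V_m(X)$ and $f_u(m)=q-1$. This already gives the second statement. If moreover $u\notin V^*_m(X)$, then $X$ splits $c_{v,m}$ for some $v\in\Gamma(u)$, and so $f_u(m)>f_u(m-1)$. In this case $m$ is the least number with $f_u(m)=q-1$, which happens at most once for each $u$. ∎

A concept $H$ *exposes* the sets $V^*_m(X)$, where $m\in[n]$ and $X$ is the intersection of a copy layer with the extension of a subconcept of $H$. These sets can be listed in time polynomial in the sizes of $H$ and $\mathcal I$. The next lemma is the core of the proof.

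**Lemma 4.** *Let $H$ be an $\mathcal{ALCQI}$ concept that splits $o_t$. If all sets exposed by $H$ have at most $\alpha$ vertices, then $\|H\|\geq(n/(\alpha+1))^t$.*

*Proof.* Set $\theta=n/(\alpha+1)$ and $B=n(\alpha+1)$, so that $|Z|/B=\theta$. We may assume $\theta\geq1$.

For each block and each leaf $z\in Z$, we define a permutation $\pi_z$ of the upper layers of the block. It swaps $d_g^0$ and $d_g^1$ for all nodes $g$ on the path from $z$ to the root, including both ends. For inner nodes $g$ on this path, it maps $e_g^\beta$ to $e_g^{\beta'}$, where $\beta'$ differs from $\beta$ exactly at the child on the path. It fixes all other elements. Changing one value of $\beta$ changes the parity of its number of zeros, so $\pi_z$ preserves the $r$-edges between the upper layers.

We assign a *weight* $w(X)$ to each subset $X$ of a layer.

- In the first layer, $w(X)=1$ if $X$ splits $o_0$, and $w(X)=0$ otherwise.
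- In the copy layer of block $i$, $w(X)=\theta^{i-1}$ if $X$ splits some pair, and $w(X)=0$ otherwise.
- In an upper layer of block $i$, let $Z(X)=\{z\mid\pi_z(X)\ne X\}$. Then $w(X)=0$ if $Z(X)=\emptyset$, and otherwise
$$w(X)=\theta^{i-1}\max\{1,\,|Z(X)|/B\}.$$

In a test layer, $Z(X)$ is the set of $z$ such that $X$ splits $d_z$. Since every $\pi_z$ swaps the pair $o_i$, a subset of $o_i$ has weight $\theta^i$ if it splits $o_i$, and weight $0$ otherwise.

Let $W(D)$ be the maximum of $w(D^{\mathcal I}\cap\Lambda)$ over all layers $\Lambda$. Then $W(H)\geq\theta^t$. It remains to show, by induction, that $W(D)\le\|D\|$ for all subconcepts $D$ of $H$.

*Atoms.* We have $W(A)=1$, and $W$ vanishes on $\top$, $\bot$, and all other concept names.

*Boolean connectives.* Complementation within a layer preserves weights. Moreover, $w(X\cap Y)\le w(X)+w(Y)$. In the first layer and in copy layers, this holds because a pair split by $X\cap Y$ is split by $X$ or $Y$. In upper layers, it follows from $Z(X\cap Y)\subseteq Z(X)\cup Z(Y)$. Thus $W$ is unchanged by $\neg$ and subadditive under $\sqcap$ and $\sqcup$.

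*Restrictions.* We show that a restriction has no larger $W$ than its body. Up to negating the restriction and its body, it has the form ${\geq}q\,R.D$. These negations affect neither the weights nor the sets $V_m^*$.

If $R$ is neither $r$ nor $r^-$, then the two elements of any pair have the same $R$-successors, and the elements $e^\beta_g$ have none. The restriction then has weight $0$ in every layer.

Let $R\in\{r,r^-\}$, let $\Lambda$ be a layer, and let $Y=({\geq}q\,R.D)^{\mathcal I}\cap\Lambda$. If the elements of $\Lambda$ have no $R$-successors, then $w(Y)=0$. Otherwise all their $R$-successors lie in a single adjacent layer $\Lambda'$. Put $X=D^{\mathcal I}\cap\Lambda'$. If a permutation of $\Lambda\cup\Lambda'$ preserves both layers, the $r$-edges between them, and $X$, then it also preserves $Y$. We verify $w(Y)\le w(X)$ in four cases.

1. Both layers are upper layers of the same block. Then $Z(Y)\subseteq Z(X)$.
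2. The layers are $o_{i-1}$ and the copy layer of block $i$, in either order. Both weights are $0$ or $\theta^{i-1}$. Swapping all pairs in both layers preserves the edges, so $w(X)=0$ implies $w(Y)=0$.
3. $\Lambda$ is the copy layer and $\Lambda'$ the test layer of block $i$. Swapping all pairs again shows that $w(X)=0$ implies $w(Y)=0$. If $w(X)>0$, then $w(X)\ge\theta^{i-1}\geq w(Y)$.
4. $\Lambda$ is the test layer and $\Lambda'$ the copy layer of block $i$. By Lemma 3, $|Z(Y)|\le n+n\alpha=B$, and hence $w(Y)\le\theta^{i-1}$. By the same lemma, $w(X)=0$ implies $w(Y)=0$. ∎

The lemma remains true if $H$ uses the universal role and self restrictions of OWL 2. Each such subconcept is equivalent to $\top$ or $\bot$ in $\mathcal I$.

### 3.4 The Reduction

*Proof of Proposition 1.* Assume that a learner exists. Choose an integer $c\geq1$ such that, for all $n\geq2$, it makes at most $n^c$ steps on the parameters

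$$\Sigma=\{r,s,A\},\qquad k=\ell=n^5,\qquad\varepsilon=1/4,\qquad\delta=1/2.$$

The constant $c$ depends only on the learner. Set $t=4c$.

Given a graph $G$ on $n$ vertices, we run the learner with these parameters for at most $n^c$ steps. We use the uniform distribution on $(\mathcal I,o_t^1)$ and $(\mathcal I,o_t^0)$, and we compute all labels and answers to membership queries by evaluating $T_t$. This takes polynomial time, as $t$ is constant. We return a largest set exposed by the resulting hypothesis $H$, or a single vertex if we obtain no nonempty set.

Suppose that $\chi(G)^t\le n$ and that $n$ is sufficiently large. By Lemma 1, $T_t$ is equivalent to a concept of size $O(tn^4)\le n^5$. The examples also have size at most $n^5$. The run is therefore a valid run for that small target, and $H$ has error at most $1/4$ with probability at least $1/2$. By Lemma 2, such an $H$ splits $o_t$. Since $\|H\|\le n^c$, Lemma 4 shows that we return an independent set of size at least

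$$n/\|H\|^{1/t}-1\ \geq\ n^{3/4}-1\ \geq\ \sqrt n.$$

We use this procedure to color a graph $G_0$ with $N$ vertices, where we may assume that $N$ is large. As long as at least $\sqrt N$ vertices are uncolored, we run it $N$ times on the subgraph they induce and give a new color to the largest set found. Every remaining vertex then receives a color of its own. The result is always a proper coloring.

Let $\gamma=1/(2t)\le1/8$. If $\chi(G_0)>N^\gamma$, every proper coloring is within a factor of $N^{1-\gamma}$ of the optimum. Otherwise, each subgraph $G$ that we consider satisfies $\chi(G)^t\le\sqrt N\le n$. With probability at least $1-N2^{-N}$, every round then colors at least $N^{1/4}$ vertices, and we use at most $N^{3/4}+N^{1/2}\le N^{1-\gamma}$ colors. By (F2), $\mathrm{NP}\subseteq\mathrm{BPP}$, and (F3) yields $\mathrm{NP}=\mathrm{RP}$. ∎

## 4 Generalization with Shared Subconcepts

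The concept $T_t$ has a small $\mathcal{ALC}$ circuit for every graph, so the above proof says nothing about learners that return circuits. We now show that, on examples of bounded size, bisimulation invariance is essentially the only limitation of $\mathcal{ALC}$ circuits.

**Theorem 2.** *Given $\Sigma$ and $N$, one can compute in time polynomial in $|\Sigma|$ and $N$ an $\mathcal{ALC}$ circuit with nodes $K_1,\dots,K_M$ that has the following property. For every example $(\mathcal I,a)$ over $\Sigma$ with at most $N$ elements, the truth values of $K_1,\dots,K_M$ at $a$ encode an example bisimilar to $(\mathcal I,a)$.*

*Consequently, every bisimulation-invariant classifier $F$ agrees on all these examples with the $\mathcal{ALC}$ circuit $F(K_1,\dots,K_M)$.*

Conversely, an $\mathcal{ALC}$ circuit can be evaluated by a classifier of polynomial size. Hence polynomial size families of $\mathcal{ALC}$ circuits, one for each $N$, define exactly the bisimulation-invariant properties in $\mathrm{P/poly}$.

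We view a sequence of circuit nodes as storing a bit string at every element. Using Boolean connectives, we can apply any polynomial time function to this string. The difficulty is that an existential restriction transmits only a disjunction over all successors. We overcome it by hashing with residues, a standard device in sparse recovery.

**Lemma 5.** *Let nodes $X_1,\dots,X_\lambda$ store the string $x(e)$ at each element $e$. In time polynomial in $\lambda$ and $N$, one can add nodes that store, at each element $d$ with at most $N$ $r$-successors, a sorted list of the set $S_d=\{x(e)\mid(d,e)\in r^{\mathcal I}\}$.*

*Proof.* Read strings as integers below $2^\lambda$. For each of the first $N\lambda$ primes $p$ and each $0\le j<p$, add a Boolean subcircuit $E_{p,j}$ expressing $x\equiv j\pmod p$. For $i\in[\lambda]$, add the nodes

$$Y^1_{p,j,i}=\exists r.(E_{p,j}\sqcap X_i),\qquad Y^0_{p,j,i}=\exists r.(E_{p,j}\sqcap\neg X_i).$$

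The set $S_d$ has exactly one member congruent to $j$ modulo $p$ if and only if, for every $i$, exactly one of these two nodes holds at $d$. In that case the nodes $Y^1_{p,j,i}$ spell this member.

Every $x\in S_d$ is found in this way. Each difference $x-x'$ with $x'\in S_d\setminus\{x\}$ has fewer than $\lambda$ prime divisors, so one of our primes divides none of these differences. A Boolean subcircuit collects the strings found, removes duplicates, and sorts them. All primes used are polynomially bounded, and so is the construction. ∎

*Proof of Theorem 2.* Let $\mathrm{tp}_0(e)$ be the set of concept names true at $e$. Let $\mathrm{tp}_{j+1}(e)$ consist of $\mathrm{tp}_0(e)$ and, for each role name $r\in\Sigma$, the set of types $\mathrm{tp}_j(e')$ of the $r$-successors $e'$ of $e$.

We represent $\mathrm{tp}_j(e)$ by a labeled acyclic graph with levels $0,\dots,j$. Level $i$ has one node for each type $\mathrm{tp}_i(e')$ such that $e'$ is reachable from $e$ in exactly $j-i$ steps. Each level thus has at most $N$ nodes. We order the nodes level by level, starting at level $0$, lexicographically by their concept names and their sets of successors. This gives a *code* that depends only on the type. For $j\le2N$, all codes can be padded to one length $\lambda$, polynomial in $N$ and $|\Sigma|$. Any leveled graph that represents a type can be turned into its code in polynomial time, by merging equal nodes and sorting from level $0$ upwards.

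In particular, the code of $\mathrm{tp}_{j+1}(e)$ is computable in polynomial time from $\mathrm{tp}_0(e)$ and the sets of codes of the $r$-successors of $e$, for $r\in\Sigma$. Lemma 5 supplies these sets. After $2N$ rounds, each of which adds polynomially many nodes, the code of $\mathrm{tp}_{2N}(a)$ is stored at $a$.

The partitions of the domain by $\mathrm{tp}_0,\mathrm{tp}_1,\dots$ become successively finer and stabilize after fewer than $N$ steps. Equality of $\mathrm{tp}_N$ is therefore a bisimulation on $\mathcal I$. So $(\mathcal I,a)$ is bisimilar to the quotient of its reachable part by this equivalence.

This quotient is computable in polynomial time from the code of $\mathrm{tp}_{2N}(a)$. Indeed, every reachable $e$ is reachable in fewer than $N$ steps, and is thus represented on a level $i\ge N+1$. Truncating the graph below this node and below its children yields $\mathrm{tp}_N(e)$ and the types $\mathrm{tp}_N$ of all successors of $e$. A final Boolean subcircuit outputs an encoding of the quotient. ∎

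Theorem 2 gives bounded fitting a guarantee that does not assume a small target concept.

**Corollary 1.** *Let examples over $\Sigma$ with at most $N$ elements be drawn from any distribution and labeled by any bisimulation-invariant classifier of size $k$. A sample of size polynomial in $k,N,|\Sigma|,1/\varepsilon,\log(1/\delta)$ ensures that, with probability at least $1-\delta$, every smallest fitting $\mathcal{ALC}$ circuit has error at most $\varepsilon$.*

*Proof.* By Theorem 2, some $\mathcal{ALC}$ circuit of polynomial size $p$ fits every such sample. There are $2^{O(p\log(p+|\Sigma|))}$ circuits of size at most $p$, so (F1) applies. ∎

The corollary fails for smallest fitting concepts, as we show in Appendix B. We can now state the counterpart of Theorem 1.

**Theorem 3.** *The following are equivalent:*

1. *Boolean circuits are efficiently learnable;*
2. *$\mathcal{ALC}$ circuits are efficiently learnable by $\mathcal{ALC}$ circuits;*
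3. *$\mathcal{ALC}$ concepts are efficiently learnable by $\mathcal{ALC}$ circuits;*
4. *$\mathcal{ALC}$ concepts are efficiently learnable by classifiers.*

*They are also equivalent if all four learners may ask membership queries.*

*Proof.* Assume Point 1 and set $N=2\ell$. On encodings of examples, the target $\mathcal{ALC}$ circuit is computed by a Boolean circuit of polynomial size. We run the circuit learner and replace each random example $(\mathcal I,a)$ by the string that $K_1,\dots,K_M$ store at $a$. By bisimilarity, its label remains correct. A membership query for a string is passed on as a query for the example that it encodes. If the learner returns $F$, we return $F(K_1,\dots,K_M)$. Its error on the original distribution equals the error of $F$ on the transformed one. This proves Point 2.

The implications from Point 2 to Point 3 and from Point 3 to Point 4 are immediate. In Appendix B, we derive Point 1 from Point 4 by simulating a Boolean circuit with a concept of polynomial size. ∎

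## 5 Conclusion and Future Work

We have determined the complexity of PAC learning $\mathcal{ALC}$ for both standard representations of the output. A learner that returns concepts must be able to solve SAT, even when it can question the user. This justifies the use of a SAT solver in bounded fitting. A learner that may share subconcepts faces exactly the problem of learning Boolean circuits, and gains nothing from a more general hypothesis language.

Several questions remain. Our lower bound needs a quantifier, so it does not apply to Boolean formulas. For the two fragments in Proposition 2, it does not cover hypotheses with inverse roles. It also excludes only polynomial running time, and it would be interesting to know whether membership queries allow learning in subexponential time. On the practical side, Corollary 1 suggests evaluating SAT encodings of bounded fitting that permit shared subconcepts.

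## A Proofs for Section 3

*Proof of Proposition 2.* We start with $\mathcal L(\{\exists,\sqcap,\sqcup\})$ and replace the parity gadgets by random choices. For $\omega=(z_1,\dots,z_t)\in Z^t$, define $\mathcal I_\omega$ like $\mathcal I$, except that block $i$ has only its copy and test layers and $o_i$ is its pair $d_{z_i}$. We drop the prefix $(\exists r.\forall r.)^h$ from (1), so that the targets lie in the fragment. Lemmas 1 to 3 remain true with the same proofs.

We draw $(\mathcal I_\omega,o_t^b)$ for uniformly random $\omega$ and $b$. A hypothesis $H$ of error at most $1/4$ splits $o_t$ for at least half of all $\omega$. Let $\alpha$ be the largest size of a set that $H$ exposes in any $\mathcal I_\omega$, and let $\theta=n/(\alpha+1)$.

*Claim.* For all subconcepts $D$ of the $\mathcal{ALCQ}$ concept $H$ and all $0\le i\le t$,

$$\Pr_\omega[D\text{ splits }o_i]\le\|D\|\,\theta^{-i}.$$

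*Proof of the claim.* We use induction on $D$. The case $i=0$ is trivial, so let $i\geq1$. Atoms and restrictions on roles other than $r$ do not split $o_i$. A Boolean combination splits a pair only if one of its arguments does, so the union bound handles this case.

Let $D$ be a restriction on $r$ with body $D'$. Let $D_1,\dots,D_p$ be the bodies of those $r$-restrictions in $D'$ that are not in the scope of another restriction of $D'$. If $D$ splits $o_i$, then $D'$ splits the pair $c_{z_i}$ of block $i$. The elements of this pair differ only in their $r$-successors, so some $D_j$ splits $o_{i-1}$. By induction, the latter event has probability at most

$$\sum_j\|D_j\|\,\theta^{-(i-1)}\le\|D\|\,\theta^{-(i-1)}.$$

There are no inverse roles, so this event and the extension of $D'$ in the copy layer of block $i$ depend only on $z_1,\dots,z_{i-1}$. Fix these values. By Lemma 3, $D$ splits at most $n(\alpha+1)$ of the $n^2$ pairs in the test layer. It thus splits $d_{z_i}$ with conditional probability at most $1/\theta$. Multiplying the two bounds proves the claim.

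For $i=t$, we obtain $\alpha\geq n/(2\|H\|)^{1/t}-1$. If $\|H\|\le n^c$ and $t=4c$, this is at least $\sqrt n$ for large $n$. There are only $n^{2t}$ choices of $\omega$, so we can find an exposed set of size $\alpha$ in polynomial time. The rest of Section 3.4 is unchanged.

For $\mathcal L(\{\forall,\sqcap,\sqcup\})$, we use the duality from [13]. Let $\overline C$ result from $C$ by exchanging $\top$ with $\bot$, $\sqcap$ with $\sqcup$, and $\exists$ with $\forall$. Let $\overline{\mathcal I}$ result from $\mathcal I$ by complementing $A$. Over the signature $\{r,s,A\}$, we have $a\in C^{\mathcal I}$ if and only if $a\notin\overline C^{\,\overline{\mathcal I}}$. We therefore complement $A$ in all examples and queries, and we flip all labels. If the learner returns $H$, we continue with the negation of $H$, in which $A$ is replaced by $\neg A$. This changes the sizes in the reduction only by constant factors. ∎

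## B Proofs for Section 4

*Failure of Corollary 1 for concepts.* Let $G$ be the complete graph on four vertices. Then $T_t$ has an $\mathcal{ALC}$ circuit of size $O(t)$, and $\mathcal I$ has size $O(t)$. For $y\in\{0,1\}^t$, extend $\mathcal I$ to $\mathcal I_y$ by making a new concept name $B_j$ true at both elements of $o_t$ whenever $y_j=1$. These names have weight $0$, so Lemma 4 still applies, with $\alpha=1$. Hence no concept of size below $2^t$ splits $o_t$ in any $\mathcal I_y$.

Draw the examples $(\mathcal I_y,o_t^b)$ uniformly and label them by $T_t$. With probability tending to $1$, a sample of size polynomial in $t$ contains no $y$ twice. A Boolean combination of the $B_j$ of polynomial size then fits it. For large $t$, a smallest fitting concept thus has size below $2^t$, and its error is $1/2$. ∎

*Proof of Theorem 3, from Point 4 to Point 1.* Let $f$ be the unknown Boolean circuit on $n$ inputs. We may assume that its gates are $1,\dots,w$ in topological order, that the first $n$ are the inputs, that all others are NOR gates, and that $w>n$ is the output. By padding, $w$ depends only on $n$ and the given size bound.

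For $x\in\{0,1\}^n$, let $\mathcal J_x$ have domain $\Delta=[w]\cup[w]^2$ and $r$-edges $j\to(j,j')\to j'$ for all $j,j'\in[w]$. Each $d\in\Delta$ has its own concept name $B_d$, which holds only at $d$. The name $A$ holds everywhere except at the inputs $j$ with $x_j=0$. Let $E_f$ be the disjunction of all $B_{(j,j')}$ such that $j'$ feeds into $j$, and define

$$C_0=\top,\qquad C_{i+1}=A\sqcap\neg\exists r.(E_f\sqcap\exists r.C_i).$$

By induction on $i$, a gate $j\le i$ satisfies $C_i$ in $\mathcal J_x$ exactly if it evaluates to $1$ on $x$. Thus $w$ satisfies $C_w$ exactly if $f(x)=1$. The concept $C_w$ has polynomial size and quantifier depth $2w$.

To handle membership queries, we add a guard that does not depend on $f$. Write $\Box C$ for the conjunction of $\forall r^i.C$ over $0\le i\le2w$. Let $S(d)$ be the set of $r$-successors of $d$ in $\mathcal J_x$, which is independent of $x$. Let $D$ be the conjunction of the following concepts:

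- $B_w$ and $\Box(\text{exactly one }B_d\text{ holds})$;
- $\Box(B_d\to\exists r.B_{d'})$ for all $d\in\Delta$ and $d'\in S(d)$;
- $\Box(B_d\to\forall r.\bigsqcup_{d'\in S(d)}B_{d'})$ for all $d\in\Delta$;
- $\Box(B_d\to A)$ for all $d\in\Delta\setminus[n]$;
- $\Box(B_j\to A)\sqcup\Box(B_j\to\neg A)$ for all $j\in[n]$.

Then $D$ has polynomial size and holds in every $(\mathcal J_x,w)$. Conversely, suppose that $(\mathcal I,a)$ satisfies $D$, and set $x_j=1$ exactly if $a$ satisfies $\Box(B_j\to A)$. Consider an element that is reachable from $a$ in at most $2w-i$ steps and satisfies $B_d$. By induction on $i$, it satisfies the same $\mathcal{ALC}$ concepts of depth at most $i$ over our signature as $d$ does in $\mathcal J_x$. In particular, $a$ satisfies $C_w$ exactly if $f(x)=1$.

We run the learner from Point 4 for the target $D\sqcap C_w$, presenting each random input $x$ as $(\mathcal J_x,w)$. A membership query that violates $D$ is answered negatively. For any other query, we compute $x$ as above and ask for $f(x)$. Every bit in the encoding of $(\mathcal J_x,w)$ is a constant or a bit of $x$. The returned classifier therefore yields a Boolean circuit with the same error with respect to $f$. ∎
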